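# An Excluded-Minor Characterization, up to a Polynomial, of Data-Driven and Noisy Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown connected spanning subgraph of a known multigraph with $m$ edges must be probed, edge by edge, until a spanning tree is revealed. We ask how the cost depends on the *topology*, the simple graph underlying the multigraph, when edge multiplicities and failures are worst-case. Let $\beta$ be the largest $b$ such that the topology contains, as a minor, the closure of the complete binary tree with $b$ levels.

For every topology, we prove that the optimal number of queries per edge under false-negative noise lies between $\Omega(\sqrt\beta)$ and $O(\beta^{14})$. The same bounds hold for the competitive ratio of efficient sample-based adaptive strategies against the optimal non-adaptive strategy. There, the running time is $2^{2^{O(\beta)}}\mathrm{poly}(m)$ and the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

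It follows that the optimal ratio on $H$-minor-free topologies is polynomially equivalent to the treedepth of $H$ plus $\log|V(H)|$. Earlier guarantees that are independent of the size of the network grow at least linearly in $|V(H)|$.

**Key words:** Data-Driven Algorithms, Adaptive Algorithms, Graph Connectivity, Noisy Queries, Graph Minors, Containers

## 1. Introduction

After a storm or an outage, the operator of a network must find enough working links to reconnect it. Inspections are expensive and failures are correlated, but records of earlier failures may be available. Data-driven algorithm design [GR17] asks how to turn such records into a strategy with provable guarantees. Chawla et al. [CGT+20] studied this question for the Pandora's Box problem, and obtained a ratio logarithmic in the rank when the goal is a matroid basis. Logarithmic guarantees are also known against other benchmarks [NKN20, GMS26].

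Stouras [Sto22] showed that, for spanning trees, the structure of the network can remove the logarithm. He gave an adaptive strategy that is $O(k^2)$-competitive against the optimal non-adaptive one on graphs of treewidth $k$. He also identified a bottleneck problem, in which a working edge answers "Yes" only with constant probability. For this problem, [Sto22] and Fotakis et al. [FGP+22] use $O(\rho m)$ queries when every minor of the network has at most $\rho$ edges per vertex. This gives $O(km)$ for treewidth $k$ and $O(h\sqrt{\log h}\cdot m)$ when $K_h$ is excluded. In general, $O(m\log n)$ queries suffice.

These are upper bounds in terms of density, and they do not say which networks are hard. The thesis [Sto22] closes by asking how the difficulty depends on the graph, and whether the dependence on treewidth can be made logarithmic.

### 1.1 Contributions

We determine the difficulty of every topology up to a fixed polynomial. The *closure* of a rooted forest joins each node to all its ancestors. Let $C_b$ be the closure of the complete binary tree with $b$ levels, and define

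$$\beta(\Gamma)=\max\{b : C_b\text{ is a minor of }\Gamma\}.$$

Let $\kappa(\Gamma)$ be the optimal number of noisy queries per edge, in the worst case over multigraphs with topology $\Gamma$. Section 2 defines both models.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for every connected simple graph $\Gamma$ with at least two vertices, where $\beta=\beta(\Gamma)$.*

*(a) In the noisy model, $c\sqrt\beta\le\kappa(\Gamma)\le C\beta^{14}$.*

*(b) In the basic model, there is a $C\beta^{14}$-competitive strategy for all multigraphs with topology $\Gamma$ and all distributions. Given $\beta$, it uses $m^2$ samples and time $2^{2^{O(\beta)}}\mathrm{poly}(m)$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strategy is $c\sqrt\beta$-competitive on these multigraphs, even if the distribution is given explicitly.*

Write $\mathrm{td}(H)$ for the treedepth of $H$, the least number of levels of a rooted forest whose closure contains $H$.

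**Corollary 1.2.** *Let $H$ have at least three vertices, and put $\sigma=\mathrm{td}(H)+\log|V(H)|$. On $H$-minor-free topologies, the optimal worst-case ratio is $\Omega(\sqrt\sigma)$ and $O(\sigma^{14})$ in both models. In the basic model, the lower bound concerns polynomial-time strategies and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

This class contains the clique on $|V(H)|-1$ vertices, so its density $\rho$ is $\Omega(|V(H)|)$. For example, on $K_{3,t}$-minor-free topologies the known ratio drops from at least linear in $t$ to polylogarithmic in $t$.

The theorem also addresses the treewidth question. A logarithmic dependence is impossible in general, because $C_b$ has treewidth $b-1$. However, if a decomposition of width $k$ has adjacent bags sharing at most $a$ vertices, then the ratio is $O((a+\log k)^{14})$; see Appendix A.

The characterization is polynomial, not tight up to constants. When $\rho$ or $\log n$ is close to $\beta$, the earlier upper bounds are better. Our lower bounds use parallel edges.

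**Techniques.** The algorithm of [Sto22] probes all super-edges at a low-degree vertex and charges the work to the one it contracts. We instead charge all edges that will soon become internal to a component. This requires two ingredients.

1. We prove that, in any sufficiently fast contraction sequence of a $C_b$-minor-free graph, the neighbors of a typical low-degree vertex fall into few future groups. The edges into the vertex's own group can be paid for.
2. The algorithm cannot see these groups. We show that they nevertheless confine most of the useful edges to one of a small number of cheap lists. A suitable list is learned by sampling vertices of the current instance.

The second step adapts the container method of Kleitman and Winston [KW82], and combines it with Occam's razor [BEHW87] and graph divisions [Fre87]. Closures of trees are familiar obstructions in clustered coloring [NSSW19]. Our hardness reduction follows two earlier ideas: parallel edges can imitate noise [Sto22], and Set Cover limits adaptive probing [CGT+20].

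### 1.2 Organization

Section 2 defines the models. Section 3 proves the lower bounds, and Section 4 proves the upper bounds. Section 5 lists open problems. Appendix A contains the omitted proofs, including that of Corollary 1.2.

## 2. Problem Definition

A *moldgraph* $G=(V,E)$ is a connected loopless multigraph with $n\ge2$ vertices and $m$ edges. Its *topology* is obtained by merging parallel edges. A connected spanning subgraph of $G$, called the *realized graph* or *scenario*, is fixed before the first query. A strategy must query edges until those that answered "Yes" contain a spanning tree. Logarithms have base 2.

**The noisy model.** A realized edge answers "Yes" with probability $1/2$, independently in each query. Other edges always answer "No". Let $Q(G)$ be the infimum, over randomized strategies, of the expected number of queries in the worst scenario. Then $\kappa(\Gamma)$ is the supremum of $Q(G)/|E(G)|$ over moldgraphs with topology $\Gamma$.

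**The basic model.** Answers are exact. The scenario is drawn from an arbitrary distribution $\mathcal D$, which the strategy may sample beforehand. The benchmark $\mathrm{OPT}_{NA}$ is the minimum size of an edge set that contains a spanning tree of every scenario in the support. A strategy is *$\alpha$-competitive* if it makes at most $\alpha\cdot\mathrm{OPT}_{NA}$ queries in expectation.

We write $x(F)=\sum_{e\in F}x_e$, and $\delta(U)$ for the set of edges leaving $U$. For any collection $\mathcal S$ of scenarios in the support, the following program from [Sto22] has value at most $\mathrm{OPT}_{NA}$:

$$\min\{x(E)\;:\;x\in[0,1]^E,\ \ x(R\cap\delta(U))\ge1\ \text{ for all }R\in\mathcal S,\ \emptyset\ne U\subsetneq V\}.\tag{LP-NA}$$

## 3. Deriving Hardness from a Closure Minor

We prove the lower bounds of Theorem 1.1 for large $\beta$. Bounded $\beta$ is covered by decreasing $c$. Indeed, in the basic model a distribution with one scenario forces ratio at least 1. In the noisy model, hiding one necessary edge among many parallel copies gives $\kappa\ge1/2$.

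### 3.1 A Recursive Gadget

Fix a large integer $k$ and an integer $K\ge1$. The gadget $G_0$ has $k$ *terminals*, with $K$ parallel edges between every two. To build $G_{j+1}$, take a set $A$ of $k$ terminals and a set $I$ of $k$ further vertices. For each $k$-subset of $A\cup I$, add a new copy of $G_j$ whose terminals are that subset.

We define two kinds of edge sets. In $G_0$, the empty set is *plain* and every single edge is *joining*. In $G_{j+1}$, consider a set whose restriction to each copy is plain or joining. Each joining restriction connects two terminals of its copy. These pairs form a multigraph on $A\cup I$, which we call the *skeleton*.

- The set is *plain* if its skeleton is a forest with exactly one vertex of $A$ in each component.
- The set is *joining* if its skeleton is a forest in which one component has two vertices of $A$ and every other component has one.

By induction, these sets are spanning forests of the gadget, with the terminals distributed in the same way. Also by induction, every permutation of the terminals extends to an automorphism that preserves both kinds.

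The *spine* of a joining set $S$ is the path between its two connected terminals, and $\mathrm{len}(S)$ is its length. Deleting a spine edge gives a plain set, again by induction. Call an edge $e$ *open* for a plain set $F$ if $F+e$ is joining. Then $(S,g)\mapsto(S-g,g)$ is a bijection from joining sets with a marked spine edge to plain sets with a marked open edge.

**Lemma 3.1.** *Let $k$ be large enough and $d=\lfloor k/12\rfloor$. In $G_d$, a uniform edge is open for an independent uniform plain set with probability at least $1/2$. The spine of a uniform joining set has mean length at least $2^{d/2}$.*

*Proof of Lemma 3.1.* First consider a uniform plain skeleton and a uniform pair $u\ne v$ in $A\cup I$. Generate the skeleton by loop-erased random walks on $K_{2k}$, rooted at $A$, starting with $u$ and then $v$ [Wil96].

Each step from a vertex of $I$ hits $A$ with probability more than $1/2$. So the path $P$ from $u$ to $A$ has at most 3 vertices in expectation. If $v\notin P\cup A$, its walk first meets $P\cup A$ in a uniform vertex, which lies in $P$ with probability at most $|P|/k$. Hence $u$ and $v$ share a component with probability at most $2/(2k-1)+3/k\le5/k$.

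Next let $\lambda$ be the mean spine length of a uniform joining skeleton, and let $p$ be the probability that this length is 1. The bijection above also applies to skeletons, and spines of length 1 correspond to open pairs inside $A$. Therefore

$$\frac p\lambda\le\frac{\binom k2}{(1-5/k)\binom{2k}2}\le\frac13 .$$

Since $\lambda\ge2-p$, we get $\lambda\ge3/2$.

Now take a uniform plain or joining set of $G_{j+1}$. The probability of a given skeleton is proportional to the number of ways to assign its edges to distinct copies containing them. Each edge has $\binom{2k-2}{k-2}$ choices, of which at most $k$ are already used. For large $k$, all skeleton probabilities are thus within a factor $1.01$ of uniform. Given the skeleton and the assignment, the restrictions to the copies are independent and uniform among sets of their type.

It follows that the mean spine length grows by a factor of at least $1.5/1.01>\sqrt2$ at each level.

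Finally, let $\alpha_j$ be the probability of being open in $G_j$, so $\alpha_0=1$. A uniform edge of $G_{j+1}$ lies in a uniform copy. If the restriction to that copy is plain, the edge is open in it with probability $\alpha_j$, and it then connects a uniform pair of the copy's terminals. It is open in $G_{j+1}$ if the skeleton separates that pair. Only $k$ copies are not plain, so

$$\alpha_{j+1}\ge\alpha_j\Big(1-k\big/\tbinom{2k}k-5.05/k\Big)\ge\alpha_j(1-6/k).$$

Thus $\alpha_d\ge1/2$. ∎

Let $m_0=|E(G_d)|$, and let $\mathcal P$ be the family of plain sets of $G_d$. The bijection and Lemma 3.1 give $\sum_S\mathrm{len}(S)\ge|\mathcal P|m_0/2$, where $S$ ranges over joining sets. By convexity of $z\log(z/2)$,

$$\frac1{|\mathcal P|}\sum_S\mathrm{len}(S)\log\frac{\mathrm{len}(S)}2\ \ge\ \frac{m_0(d-2)}4.\tag{1}$$

**Embedding the gadget.** Add a root adjacent to the terminals of $G_d$. Arrange the root, $A$ and $I$ in a chain. Below the chain, use a binary tree of depth $2k$ to branch to the at most $4^k$ copies, and continue recursively with their sets $I$. Every edge joins an ancestor to a descendant, and there are at most $1+k+3kd\le k^2$ levels. So the topology of the rooted gadget is a subgraph of $C_{k^2}$.

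Take $k=\lfloor\sqrt{\beta(\Gamma)}\rfloor$, and choose a minor model of this topology whose branch sets cover $\Gamma$. Represent the edges between two gadget vertices by parallel copies of one edge between their branch sets. The root edges and a spanning tree of each branch set are always realized. The remaining edges of $\Gamma$ are never realized. The resulting moldgraph has topology $\Gamma$, and each plain set extends to a realized spanning tree. Choose $K$ so that $m_0\ge|E(\Gamma)|$. Then $m\le2m_0$.

### 3.2 The Noisy Model

*Proof of the lower bound in Theorem 1.1(a).* Fix a strategy and a joining set $S$. For a spine edge $g$, let $t_g$ be the number of queries to $g$ in scenario $S-g$.

Every complete execution in scenario $S-g$ can also occur in scenario $S$, with its probability multiplied by $2^{-t_g}$. Such an execution receives "Yes" from every spine edge except $g$. The executions for different $g$ are therefore distinct, and we obtain a Kraft-type inequality:

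$$\sum_{g\in\text{spine}}\mathbf E\big[2^{-t_g}\big]\le1 .$$

By Jensen's inequality, $\sum_g\mathbf E[t_g]\ge\mathrm{len}(S)\log\mathrm{len}(S)$.

Now realize a uniform plain set, and count only queries to open edges. By the bijection and (1), their expected number is at least $m_0(d-2)/4$. Hence $\kappa(\Gamma)\ge(d-2)/8=\Omega(\sqrt\beta)$. ∎

### 3.3 The Basic Model

We use the following form of Set Cover hardness [FLT04]. For all constants $c_0,\eta>0$, given a set system covering its universe and an integer $q\ge2$, it is NP-hard to distinguish these cases:

- **Yes:** some $q$ sets cover the universe.
- **No:** for every $t\le c_0q$, any $t$ sets leave at least a fraction $(1-1/q)^t-\eta$ uncovered.

*Proof of Theorem 1.1(c).* Take $\eta=1/m_0$, and choose $c_0$ with $4^{-c_0}\le\eta$. In the No case, any $t$ sets then leave at least a fraction $4^{-t/q}-\eta$ uncovered, for every $t\ge0$.

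Replace each gadget edge by a bundle with one parallel edge for each set. To draw a scenario, choose a uniform plain set $F$ and an independent uniform element for each $e\in F$. In the bundle of $e$, realize the sets that contain its element. The other bundles have no realized edges. Since $\Gamma$ is fixed, there are polynomially many scenarios.

In the Yes case, querying a cover in every bundle shows that $\mathrm{OPT}_{NA}\le2qm_0$.

In the No case, repeat the previous proof, with $t_g$ counting the edges queried in bundle $g$. Passing from $S-g$ to $S$ multiplies the probability of an execution by the fraction of elements that those sets leave uncovered. So

$$\sum_g\mathbf E\big[4^{-t_g/q}\big]\le1+\eta\cdot\mathrm{len}(S)\le2 .$$

This gives $\sum_g\mathbf E[t_g]\ge\frac q2\mathrm{len}(S)\log(\mathrm{len}(S)/2)$. By (1), every strategy has expected cost at least $qm_0(d-2)/8$.

A $(d-2)/32$-competitive strategy costs at most half of this in the Yes case. If it runs in polynomial time, estimating its cost by simulation distinguishes the cases in BPP. ∎

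## 4. Competing with the Non-Adaptive Benchmark

Both upper bounds follow from one statement.

**Theorem 4.1.** *Let $G$ have no $C_b$ minor, and let $x\in(0,1]^E$. Suppose each query to $e$ independently answers "Yes" with an unknown probability $\pi_e$, and put $\mu_e=x_e\pi_e$. There is an algorithm that, given $G$, $x$ and $b$, makes $O(b^{14})\,x(E)$ queries in expectation and runs in time $2^{2^{O(b)}}$ times a polynomial in the input size. If*

$$\mu(\delta(U))\ge1/2\quad\text{for all }\emptyset\ne U\subsetneq V,\tag{2}$$

*then it reveals a spanning tree with probability at least $1/2$.*

*Proof of the upper bounds in Theorem 1.1.* Take $b=\beta+1$. In the noisy model, set $x_e=1$ and repeat the algorithm until it succeeds.

In the basic model, let $x$ be the lexicographically smallest optimum of (LP-NA) on $m^2$ samples. It can be computed using minimum cuts as a separation oracle. Run the algorithm on the support of $x$, repeating up to $\lceil\log m\rceil$ times. If all attempts fail, query every edge.

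To bound the probability that (2) fails, we use the standard sampling argument for linear programs [Cla95]. The lexicographic optimum is determined by at most $m$ constraints. Among the $m^2$ samples and the actual scenario, at most $m$ therefore change the optimum when removed. By symmetry, the actual scenario violates (2) with probability at most $1/m$. The expected cost is thus $O(b^{14})x(E)+O(1)=O(b^{14})\,\mathrm{OPT}_{NA}$. ∎

**Parameters.** Since $G$ has no $K_{2^b}$ minor, every simple minor of $G$ with $N$ vertices has at most $\rho N$ edges, for some $\rho=2^{O(b)}$ [Kos84]. Let $\Delta=2^T$ be the least power of two that is at least $\max\{20\rho,2^{12}\}$, so $T=O(b)$. With a sufficiently large absolute constant $C_0$, put

$$\gamma=\frac1{100T},\qquad \varepsilon=\frac\gamma{2T},\qquad N_0=2^{C_0b^2},\qquad \ell=\lceil25\ln N_0\rceil=O(b^2).$$

Note that $1/\Delta\le\gamma/2$.

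### 4.1 The Structure of Contraction Sequences

A *contraction sequence* consists of partitions $P_0,P_1,\dots$ of $V$ into connected *clusters*, each coarser than the previous one. Writing $n_i=|P_i|$, we require an index $f$ such that

- $n_i>N_0$ and $n_{i+1}\le0.96\,n_i$ for $i<f$;
- $P_i=\{V\}$ for $i\ge f$.

The clusters of all times form a *laminar* family: any two are disjoint or nested. The choice of $\ell$ gives

$$n_{i+\ell}\le n_i/N_0\qquad\text{for }i<f.\tag{3}$$

**Lemma 4.2.** *For every contraction sequence, we can choose for each $i<f$ a set $X_i\subseteq P_i$ with $|X_i|\le n_i/\Delta$, and for each $v\in P_i$ a later cluster $Z_i(v)\supseteq v$, with the following properties.*

1. *If $u,v\in P_i$ lie in the same cluster of $P_{i+1}$, then $Z_i(u)=Z_i(v)$.*
2. *If $v\notin X_i$ has at most $\Delta$ neighbors in $G/P_i$, then among the sets $Z_i(u)$ of its neighbors, at most $b$ are pairwise disjoint.*
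3. *Let $y_i(v)$ be the $x$-weight of the edges from $v$ to $Z_i(v)\setminus v$, and let $Y_i=\sum_{v\in P_i\setminus X_i}y_i(v)$. Then $\sum_{i<f}Y_i=O(b^3)\,x(E)$.*

To prove this, we try to grow a $C_b$ minor along the sequence. A *star* at time $i$ is a tuple $(v,u_1,\dots,u_b)$ of distinct clusters of $P_i$, where $v$ has at most $\Delta$ neighbors and these include $u_1,\dots,u_b$. Its *shadow* at a time $k\ge i$ is the tuple $\theta=(\theta_0,\dots,\theta_b)$ of clusters of $P_k$ containing its entries. The entries of a shadow may coincide. A shadow determines its *image* at every later time.

**Lemma 4.3.** *There are at most $2^{O(b^2)}n_k$ shadows at time $k$, where the implied constant does not depend on $C_0$.*

*Proof of Lemma 4.3.* Call a cluster *small* if it has at most $\Delta$ neighbors at some time $i\le k$. The maximal small clusters are disjoint. Define an auxiliary graph on $P_k$ as follows. For each maximal small cluster $v$, form a clique on the cluster containing $v$ and the at most $\Delta$ other clusters adjacent to $v$. The entries of every shadow lie in one such clique.

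Fix $S\subseteq P_k$. At most $\rho|S|$ auxiliary edges inside $S$ are also edges of $G/P_k$. Every other auxiliary edge joins two neighbors of a maximal small cluster that lies in a third cluster.

Color the clusters of $P_k$ red or blue, independently and uniformly. Each maximal small cluster inside a red cluster picks a uniform adjacent cluster other than its own, and is attached to it if it is blue. The enlarged blue clusters of $S$ form a minor of $G$, which has at most $\rho|S|$ edges. Each remaining auxiliary edge inside $S$ appears in this minor with probability at least $1/(8\Delta)$.

Hence $S$ spans at most $(8\Delta+1)\rho|S|$ auxiliary edges. The clusters can therefore be ordered so that each has at most $D=2(8\Delta+1)\rho$ later neighbors. Choosing the earliest entry first shows that there are at most $n_k(D+1)^{b+1}$ shadows. ∎

For $1\le j\le b+1$, a *$j$-body* of a shadow $\theta$ is a complete binary tree with $j$ levels such that:

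- its nodes are pairwise disjoint clusters, of arbitrary times;
- every node at height $a$ is a subset of $\theta_a$, where leaves have height 0;
- every leaf is adjacent in $G$ to each of its ancestors, and has a neighbor in each of $\theta_j,\dots,\theta_b$.

No shadow has a $(b+1)$-body. Otherwise, assign a distinct descendant leaf to each internal node, by moving once to the left and then always to the right. Contracting each internal node with its leaf gives a $C_b$ minor.

Put $R_j=2^{(b+4)(b+1-j)}$. For $j\ge1$, a shadow is *$j$-rich* if it has $R_j$ pairwise disjoint $j$-bodies. Every shadow is *$0$-rich*. Images of $j$-rich shadows are $j$-rich.

**Lemma 4.4.** *Let $0\le j\le b$. Suppose that $\Theta$ is the image of $R_1$ shadows of one earlier time, which are $j$-rich and have distinct $j$-th entries. If $\Theta_j\notin\{\Theta_0,\dots,\Theta_{j-1}\}$, then $\Theta$ is $(j+1)$-rich.*

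*Proof of Lemma 4.4.* For $j=0$, the first entries of the underlying stars are $R_1$ disjoint $1$-bodies.

For $j\ge1$, keep $q=2R_{j+1}$ of the shadows. For each such $\theta$, independently choose a uniform pair among its $R_j$ disjoint bodies. Placing $\theta_j$ above this pair gives a $(j+1)$-body of $\Theta$. The new roots are pairwise disjoint. They lie in $\Theta_j$, so they are also disjoint from all chosen pairs.

By laminarity, two chosen pairs intersect only if a node of one is contained in a node of the other. A fixed cluster is contained in a node of a random pair with probability at most $2/R_j$, and each pair has fewer than $2^{b+1}$ nodes. So two pairs intersect with probability at most $2^{b+3}/R_j=1/q$.

Some choice therefore has at most $q/2$ intersections. Deleting one body for each intersection leaves $R_{j+1}$ disjoint bodies. ∎

*Proof of Lemma 4.2.* Fix $k<f$. For each shadow $\Theta$ at time $k+\ell$ and each $0\le j\le b$, consider the $j$-th entries of the $j$-rich shadows at time $k$ with image $\Theta$. If fewer than $R_1$ distinct clusters occur, put all of them in $X_k$. By Lemma 4.3 and (3),

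$$|X_k|\le(b+1)R_1\,2^{O(b^2)}\,n_{k+\ell}\le n_k/\Delta$$

when $C_0$ is large enough.

Say that a cluster *works* at time $k$ if it lies in $P_k\setminus X_k$, where $X_k=\emptyset$ for $k\ge f$. For $v\in P_i$, let $k$ be the $(b\ell)$-th time after $i$ at which the cluster containing $v$ works. Define $Z_i(v)$ as the cluster containing $v$ at time $k+\ell$. Property 1 is immediate.

For property 3, fix an edge and one of its endpoints. Let $i$ be the first time at which the edge is counted in $Y_i$ from this endpoint. The endpoint's cluster works at most $b\ell+\ell$ more times before the edge becomes internal. So each edge is counted $O(b\ell)=O(b^3)$ times.

Suppose property 2 fails at $v$. At most one of $b+1$ disjoint sets contains $v$. Hence $v$ has $b$ neighbors whose sets $Z_i$ are disjoint from each other and from $v$. We number them as follows. Put $k_0=i$. For $j\ge1$, let $k_j$ be the first time, not earlier than $k_{j-1}+\ell$, at which the cluster of a still unnumbered neighbor works. Call that neighbor $u_j$.

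Between times $i$ and $k_j$, the cluster of $u_j$ can work only at time $k_j$ and during the intervals $[k_a,k_a+\ell)$ with $a<j$. It thus works at most $j\ell$ times in $(i,k_j]$. Consequently, its cluster at time $k_j+\ell$ lies inside $Z_i(u_j)$. That cluster contains neither $v$ nor any other $u_a$. In particular, $k_j<f$.

We claim that the shadow of $(v,u_1,\dots,u_b)$ at time $k_j$ is $j$-rich. This holds for $j=0$. Suppose it holds for $j$. The $j$-th entry of the shadow is not in $X_{k_j}$, so the image at time $k_j+\ell$ satisfies the hypotheses of Lemma 4.4. That image is therefore $(j+1)$-rich. For $j=b$, this gives a $(b+1)$-body, a contradiction. ∎

### 4.2 Learning Where to Query

We now fix a contracted graph $G/P$ with $N>N_0$ vertices. A *super-edge* is the set of all edges between two adjacent vertices of this graph.

By Lemma A.1, we can cover the vertices by *pieces* of size at most $r=2^{O(b)}$, with total size at most $1.1N$, so that every edge lies inside a piece. A *center* is a vertex that belongs to only one piece and has at most $\Delta$ neighbors. Each condition excludes at most $0.1N$ vertices, so there are at least $0.8N$ centers. All neighbors of a center lie in its piece.

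An *arc* $(v,u)$ is a super-edge directed out of a center $v$. Fix an order on the arcs of each center.

Fix also a *level* $w\ge1$. To *test* a super-edge $B$, query each $e\in B$ independently with probability $x_e\min\{1,w/x(B)\}$. The expected number of queries is $\min\{x(B),w\}$, which we call the *price* of $B$. The price of a set of arcs is the sum of their prices.

A super-edge is *live* if its test produces a "Yes". At each level, a test is performed at most once and its outcome is stored. For the analysis, we draw all outcomes in advance. The *first arc* of a center is its earliest live arc, if it has one.

**Definition 4.5.** A set $W$ of arcs is *$y$-sparse* if there are a set $X$ of at most $N/\Delta$ centers and a laminar family of vertex sets $Z(u)\ni u$, one for each vertex $u$, such that:

- for every center $v\notin X$, at most $b$ of the sets $Z(u)$ of its neighbors are pairwise disjoint;
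- for every $(v,u)\in W$, we have $v\notin X$, and the arcs from $v$ into $Z(u)$ have price at most $y$.

**Lemma 4.6.** *Let $y\ge w$ and $8bNy/\varepsilon\le M\le N\Delta y$. Let $\Lambda$ be a set of arcs of price at most $M$, and put*

$$s=\frac{32b^2N^2y}{\varepsilon M}.$$

*There is a family $\mathcal F$ of $2^{O(bs)}$ subsets of $\Lambda$, each of price at most $\varepsilon M/2$, such that for every $y$-sparse $W$, some member contains $W\cap\Lambda$. The family depends only on $\Lambda$, the prices, the pieces and the parameters.*

*Proof of Lemma 4.6.* We consider only arcs in $\Lambda$. Treat a vertex as a separate *head* in each piece containing it. An arc ends at the head in its center's piece. There are at most $2N$ heads. Say that a set of heads is *blocked at $v$* if the arcs from $v$ into it have price more than $y$. Put $\tau=\varepsilon M/(16bN)$.

*The family.* A *certificate* consists of

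- a set $X$ of at most $N/\Delta$ centers,
- a set $F$ of at most $s$ heads, and
- for each piece, a laminar family of subsets of its heads in $F$, including the empty set.

Given a certificate, discard all arcs from $X$. The *candidates* of a head $z$ are members of the family of its piece, chosen as follows. If $z\in F$, the only candidate is the smallest member containing $z$, if there is one. If $z\notin F$, a member $S$ is a candidate when the arcs $(v,z)$ with $S$ not blocked at $v$ have price at most $\tau$.

The *container* of the certificate consists of the arcs $(v,z)$ for which some candidate of $z$ is not blocked at $v$. Let $\mathcal F$ consist of the containers of price at most $\varepsilon M/2$.

Since $s\ge N/\Delta$, each of $X$ and $F$ has at most $\Delta^s(1+1/\Delta)^{2N}\le(e^2\Delta)^s$ choices. A laminar family on $q\ge1$ points has fewer than $2q$ nonempty members. It is determined by the parent of each member and the smallest member containing each point. So there are at most $(2r)^{3s}$ choices for the laminar families, and $|\mathcal F|=2^{O(bs)}$.

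*A certificate for $W$.* Take $X$ and $Z$ from Definition 4.5. The *trace* of a head $z$ is the set of heads $t\in F$ in the same piece with $Z(t)\subseteq Z(z)$.

Start with $F=\emptyset$, and process the heads in nondecreasing order of $|Z(z)|$. When processing $z$, consider the arcs $(v,z)$ for which its current trace is not blocked at $v$. If their price exceeds $\tau$, *charge* these arcs and add $z$ to $F$.

The charged arcs of one center $v$ have price at most $2by$. Indeed, the sets $Z(z)$ of their heads have at most $b$ distinct maximal members. Fix such a member, and take the last charged head $z$ having that set. All other charged heads whose sets lie inside it were already in the trace of $z$. Their arcs from $v$ therefore have price at most $y$. The arc $(v,z)$ adds at most $w\le y$.

Thus the total charge is at most $2byN$, and $|F|\le2byN/\tau=s$. The final traces are laminar within each piece. Together with $X$, $F$ and the empty sets, they form a certificate.

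*The container contains $W\cap\Lambda$.* The final trace of each head $z$ is a candidate of $z$. For $z\in F$, it is the smallest trace containing $z$. For $z\notin F$, this holds because traces only grow and $z$ was not added. If $(v,z)\in W$, all heads in this trace belong to $Z(z)$, so the trace is not blocked at $v$.

*The container is cheap.* Its arcs into $F$ were all charged, so their price is at most $2byN$.

Now fix $z\notin F$, and let $p$ be the price of all undiscarded arcs into $z$. Suppose that $p>2\tau$. Then each candidate is blocked at the centers of arcs into $z$ of total price more than $p/2$. The minimal candidates are nonempty and pairwise disjoint.

At most $b$ disjoint traces are blocked at any center $v\notin X$. To see this, choose a neighbor of $v$ in each trace. Their sets $Z$ are pairwise disjoint, since $Z(t)\subseteq Z(t')$ would put $t$ in every trace containing $t'$.

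By double counting, $z$ has fewer than $2b$ minimal candidates. Each admits arcs of price at most $\tau$, and larger candidates admit no additional arcs. So the container has price at most $2b\tau$ at $z$. This bound also holds when $p\le2\tau$. In total, the price is at most

$$2byN+2N\cdot2b\tau\le\varepsilon M/2.\qquad∎$$

The following procedure repeatedly halves the price of a list of arcs. Here $C_1$ is a large absolute constant.

> **Algorithm 1:** LEARN$(y)$
>
> 1. Let $\Lambda$ be the set of all arcs, and let $M=N\Delta w$.
> 2. While $M>8bNy/\varepsilon$:
>    - Take $s$ and $\mathcal F$ from Lemma 4.6. Sample $k=\lceil C_1bs/\varepsilon^2\rceil$ uniform vertices with replacement.
>    - If their arcs in $\Lambda$ have price more than $2kM/N$, return $\emptyset$. Otherwise test these arcs. The *target* of a center is its earliest live arc in $\Lambda$, if any.
>    - Set $\Lambda'=\emptyset$. While some $\Phi\in\mathcal F$ has more than $\varepsilon k$ sampled targets outside $\Lambda'$, counted with multiplicity, add $\Phi$ to $\Lambda'$.
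>    - Set $\Lambda=\Lambda'$ and $M=M/2$.
> 3. Return $\Lambda$.

**Lemma 4.7.** *Let $w\le y\le\Delta w$.*

1. *Running LEARN$(y)$ and testing its output has price at most $ANy$, where $A=O(b^{10})$.*
2. *LEARN$(\Delta w)$ returns all arcs.*
3. *Fix the test outcomes. With probability at least $1-2T\Delta/N$, the output misses at most $\gamma N$ arcs of $W$, simultaneously for all $y$-sparse sets $W$ of first arcs.*

*Proof of Lemma 4.7.* Each iteration adds fewer than $1/\varepsilon$ containers, so the price of $\Lambda$ stays at most $M$. There are at most $T$ iterations, and none if $y=\Delta w$. Each has price at most $2kM/N=O(b^3Ny/\varepsilon^3)$, and the output has price at most $8bNy/\varepsilon$. This proves the first two claims.

For the third, fix an iteration. The price at a uniform vertex lies in $[0,\Delta w]$ and has mean at most $M/N$. Since $kM/N\ge Nw$, Chebyshev's inequality bounds the probability of the early return by $\Delta/N$.

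Consider a container $\Phi$ and a union $\Lambda'$ of fewer than $1/\varepsilon$ containers. There are $2^{O(bs/\varepsilon)}$ such pairs. If $\Phi\setminus\Lambda'$ contains at least $2\varepsilon N$ targets, a Chernoff bound shows that it has at most $\varepsilon k$ sampled targets with probability at most $e^{-\varepsilon k/4}$. For large $C_1$, the probability that this happens for some pair is at most $e^{-s}\le\Delta/N$.

Outside these two events, the iteration ends with fewer than $2\varepsilon N$ targets in $\Phi\setminus\Lambda'$, for every $\Phi\in\mathcal F$. Every first arc in $\Lambda$ is a target, and $W\cap\Lambda$ lies in one container. Over all iterations, $W$ therefore loses at most $2\varepsilon TN=\gamma N$ arcs. ∎

### 4.3 An Algorithm for Graphs Excluding a Closure

One round searches for a level and a value of $y$ that give progress. Its acceptance threshold increases with $y$. This lets us deduce, when a large $y$ is needed, that many edges can be charged.

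> **Algorithm 2:** ROUND$(P)$
>
> For $w=1,2,4,\dots$, up to $2x(E)$, with fresh randomness at each level:
>
> 1. Draw a *control sample* of $\lceil N/\Delta\rceil$ uniform vertices with replacement, and test all their arcs.
> 2. If less than a $0.14$ fraction of the sample has a first arc, go to the next level.
> 3. For $t=0,\dots,T$, compute $\Lambda_t=$ LEARN$(2^tw)$ and test all arcs in $\Lambda_t$. Leave this loop as soon as at least a $0.1+4\gamma t$ fraction of the control sample has its first arc in $\Lambda_t$.
> 4. If contracting all edges that answered "Yes" leaves at most $0.96N$ clusters, return that partition.
>
> If no level succeeds, report failure.

Assume (2) from now on. Call a vertex of $G/P$ *ripe* at level $w$ if its super-edges satisfy

$$\sum_B\mu(B)\min\{1,w/x(B)\}\ge1/4 .$$

Let $w^*(P)$ be the first level at which at least $0.9N$ vertices are ripe. By (2), we have $w^*(P)\le2x(E)$.

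**Lemma 4.8.** *For every contraction sequence, $\sum_{i<f}n_i\,w^*(P_i)=O(b^2)\,x(E)$.*

*Proof of Lemma 4.8.* The terms with $w^*=1$ sum to at most $25n$, and (2) gives $n\le4x(E)$.

Put $\psi(z)=\min\{z,1/z\}$, with $\psi(0)=0$. We claim that a vertex that is not ripe at level $w$ satisfies

$$\sum_Bx(B)\,\psi(\mu(B))\ge w/4.\tag{4}$$

If one of its super-edges has $\mu(B)\ge1$, then $x(B)/\mu(B)>4w$, which suffices. Otherwise, its super-edges with $x(B)\le w$ have total $\mu$-weight less than $1/4$. By (2), those with $x(B)>w$ have $\mu$-weight more than $1/4$, and (4) follows.

Call a super-edge $B$ at time $i$ *slow* if at time $i+\ell$ it lies in a super-edge $B'$ with $\mu(B')<2\mu(B)$. Each $B'$ contains at most one slow super-edge. By (3), slow super-edges touch at most $2\rho n_{i+\ell}\le0.05n_i$ vertices.

If $w^*(P_i)>1$, more than $0.1n_i$ vertices are not ripe at level $w^*(P_i)/2$. Summing (4) over those that touch no slow super-edge gives

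$$n_i\,w^*(P_i)=O\Big(\sum_{B\text{ not slow}}x(B)\,\psi(\mu(B))\Big).$$

Follow one edge until it becomes internal. The $\mu$-weight of its super-edge never decreases. For each integer $j$, there are at most $\ell$ times at which this weight lies in $[2^j,2^{j+1})$ and the super-edge is not slow. The suprema of $\psi$ on these intervals sum to 4. So edge $e$ contributes at most $4\ell x_e$ over all times. ∎

*Proof of Theorem 4.1.* Start from the partition into single vertices, and call ROUND while there are more than $N_0$ clusters. Then make $O(\log N_0)$ passes, each querying every edge $e$ independently with probability $x_e$. Each pass has price $x(E)$. We first analyze this process without a budget.

**Good rounds.** Consider a round with $N$ clusters, and write $w^*=w^*(P)$. At a given level, define every list $\Lambda_t$ using randomness drawn in advance. Let $K_t$ be the number of first arcs in $\Lambda_t$. Call the round *good* if the following hold.

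- At level $w^*$, at least $0.15N$ centers have a first arc.
- At every level in $[w^*/\Delta,w^*]$ and for every $t$, the conclusion of Lemma 4.7(3) holds, and the control sample estimates $K_t/N$ within $\gamma$.

At level $w^*$ there are at least $0.7N$ ripe centers. Each has a first arc with probability at least $1-e^{-1/4}$, so the expected number of first arcs exceeds $0.154N$. The event for one center depends on those of at most $\Delta$ others. By Chebyshev's inequality, the first condition fails with probability $O(\Delta/N)$.

The control sample is independent of the test outcomes and of the lists. Each estimate thus fails with probability $O(\Delta/(\gamma^2N))$. Together with Lemma 4.7, this shows that a round is bad with probability $O(T^4\Delta/N)$, conditionally on the past. The values of $N$ decrease geometrically and exceed $N_0$. So all rounds are good with probability at least $3/4$.

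**Progress.** In a good round, suppose a level in $[w^*/\Delta,w^*]$ passes step 2. The loop in step 3 meets its threshold at some $t$, because $\Lambda_T$ contains all arcs and $0.1+4\gamma T=0.14$. Then $K_t\ge0.09N$. At least $0.09N$ vertices are incident to revealed edges, so contraction removes at least $0.045N$ clusters and the round ends.

Level $w^*$ passes step 2. Hence a good round ends by that level.

**Price.** Suppose all rounds are good. Replacing the last partition by $\{V\}$ gives a contraction sequence. Apply Lemma 4.2 to it, and consider round $i$.

The control samples have total price $O(Nw^*)$. By Lemma 4.7(1), step 3 at a level $w$ has price at most $2AN\Delta w$. So all levels below $w^*/\Delta$ together contribute $O(ANw^*)$.

At most one further level $w$ reaches step 3. If its loop stops at $t$, its price is at most $2AN2^tw$. For $t=0$, this is $O(ANw^*)$.

Suppose $t\ge1$. The threshold was met at $t$ and missed at $t-1$, so

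$$K_t-K_{t-1}>2\gamma N .$$

Let $W$ be the set of first arcs $(v,u)\in\Lambda_t$ with $v\notin X_i$ and $y_i(v)\le2^{t-1}w$. Each of these arcs was tested and contracted, so $Z_i(u)=Z_i(v)$. The arcs from $v$ into $Z_i(u)$ thus have price at most $y_i(v)$. By Lemma 4.2(2), the set $W$ is $2^{t-1}w$-sparse.

Although $W$ depends on later rounds, Lemma 4.7(3) holds for all sparse sets simultaneously. Hence $K_{t-1}\ge|W|-\gamma N$, and so $K_t-|W|>\gamma N$. Since $|X_i|\le\gamma N/2$, at least $\gamma N/2$ centers outside $X_i$ have $y_i(v)>2^{t-1}w$. This gives

$$N2^tw\le4Y_i/\gamma .$$

By Lemmas 4.2(3) and 4.8, the total price of all rounds is

$$O(A)\sum_{i<f}\big(n_i\,w^*(P_i)+Y_i/\gamma\big)=O(b^{10})\cdot O(b^2+b^4)\,x(E)=O(b^{14})\,x(E).$$

**Finishing.** While several clusters remain, (2) shows that a final pass reveals an edge leaving any given cluster with probability at least $1-e^{-1/2}>1/3$. So the number of clusters minus one shrinks by a factor $5/6$ in expectation. Thus $O(\log N_0)=O(b^2)$ passes complete the tree with probability at least $3/4$.

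Now stop the algorithm whenever its total price would exceed the $O(b^{14})x(E)$ bound just proved. It still succeeds with probability at least $1/2$. Each test is chosen before its own coins are read, so the expected number of queries is at most the budget, whether or not (2) holds.

**Running time.** The only step that needs comment is the search for $\Phi$ in LEARN. A certificate splits into local certificates, with $2^{O(r\log r)}=2^{2^{O(b)}}$ choices per piece. The sizes of $X$ and $F$, the number of newly covered sampled targets, and the price all add over pieces. A dynamic program indexed by the first three quantities, minimizing the fourth, finds a suitable container if one exists. ∎

## 5. Concluding Remarks & Future Work

The closures of binary trees determine, up to a polynomial, how hard a topology can be in both models. Several questions remain.

The exponents $1/2$ and $14$ are far apart, and a characterization up to constant factors may need a finer parameter than $\beta$. Our running time is doubly exponential in $\beta$, and we do not know whether ratio $\beta^{O(1)}$ is attainable in time polynomial in $m$ alone.

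Finally, our bounds are worst-case over multiplicities and distributions. A characterization for each individual multigraph and distribution would complete the picture proposed in [Sto22].

## Appendix A. Omitted Proofs

The following is the usual division argument [Fre87], with the dependence on the excluded minor made explicit.

**Lemma A.1.** *The vertices of a $K_h$-minor-free graph on $N$ vertices can be covered, in polynomial time, by pieces of size at most $r=10^4h^3$ and total size at most $1.1N$, so that every edge lies inside a piece.*

*Proof of Lemma A.1.* By [AST90], every vertex set $U$ can be partitioned in polynomial time into sets $U_1,U_2,S$ such that $|S|\le h^{3/2}\sqrt{|U|}$, each $|U_i|\le2|U|/3$, and no edge joins $U_1$ to $U_2$.

While some piece $U$ has more than $r$ vertices, replace it by $U_1\cup S$ and $U_2\cup S$. Each new piece has size at most $3|U|/4$. Their total size is at most $|U|(1+h^{3/2}/\sqrt{|U|})$. By induction on $\lceil\log_{4/3}(|U|/r)\rceil$, the final total size is at most

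$$N\prod_{j\ge0}\big(1+0.01\,(3/4)^{j/2}\big)\le Ne^{0.075}<1.1N.\qquad∎$$

*Proof of Corollary 1.2.* Take a rooted forest on $V(H)$ with $\mathrm{td}(H)$ levels whose closure contains $H$, and add a common root. Let $\mathrm{size}(v)$ be the number of nodes in the subtree of $v$. By Kraft's inequality, the edges from a node $v$ to its children can be replaced by a binary tree in which each child $u$ has depth $\lceil\log(\mathrm{size}(v)/\mathrm{size}(u))\rceil$.

Along a root-to-leaf path, the logarithms telescope, and each rounding adds at most 1. Hence $H$ is a subgraph of $C_b$ for some $b=O(\sigma)$. Every $H$-minor-free topology then has $\beta<b$, which gives the upper bound.

For the lower bound, put $b'=\max\{\mathrm{td}(H)-1,\lfloor\log|V(H)|\rfloor\}=\Omega(\sigma)$. The graph $C_{b'}$ has smaller treedepth or fewer vertices than $H$. Both parameters are minor-monotone, so $C_{b'}$ excludes $H$. Apply Theorem 1.1 to $C_{b'}$, or to $K_2$ if $b'=1$. ∎

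**Tree decompositions with small intersections.** Suppose $\Gamma$ has a tree decomposition of width $k$ in which adjacent bags share at most $a\le k$ vertices. Every minor of $\Gamma$ has such a decomposition. An $(a+1)$-connected minor must then lie in a single bag, so it has at most $k+1$ vertices. Thus $\Gamma$ excludes $K_{a+1,k+1}$, whose treedepth is at most $a+2$. Corollary 1.2 gives the ratio $O((a+\log k)^{14})$ stated in Section 1.1.
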